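\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vp}{\varphi}
\newcommand{\idif}{\mathbin{\dot{-}}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{A Short Proof of the Variational Characterization\\ of Weak Minimizers and Weak Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational inequalities of Stampacchia and Minty type are standard optimality
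conditions in vector optimization. Crespi and Schrage carried them over to
convex set-valued functions and proved that the weak minimizers are exactly the
solutions of the Stampacchia inequality. We give a shorter proof: both
properties say that certain sets miss one open cone, and this is affected
neither by scaling nor by closure. Their scalarized and Minty type theorems
follow from the fact that nested nonempty compact sets have a common point.
For vector optimization, the arguments need no polyhedrality, Daniell property
or finite dimension.
\end{abstract}

\section{Introduction}

The link between vector optimization and variational inequalities goes back to
Giannessi \cite{G80,G97}. Let $\psi:S\subseteq X\to Z$ map into a space ordered
by a convex cone $C$ with nonempty interior. A point $x_0\in S$ is weakly
efficient for
\begin{equation}\tag{VOP}\label{VOP}
\min\psi(x),\quad x\in S,
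\end{equation}
if no $x\in S$ satisfies $\psi(x_0)-\psi(x)\in\Int C$. A Stampacchia inequality
tests this with the derivative at $x_0$ towards $x$, and a Minty inequality with
the derivative at $x$ towards $x_0$. Since difference quotients need not
converge in $Z$, Crespi and Schrage \cite{CS} replace $\psi(x)$ by $\psi(x)+C$
and take limits in a complete lattice of sets. Their central result,
\cite[Theorem 4.4]{CS}, identifies the weak minimizers of any convex function
into this lattice with the solutions of the weak Stampacchia inequality. They
complement it with scalarized and Minty type theorems and apply these to
\eqref{VOP}.

The proof in \cite{CS}, the only one we know, rests on a calculus rule for
residuals of sums (Lemma 2.2 there), the resulting monotonicity of the
difference quotient (Proposition 3.4), and a formula for the interior of the
derivative (Lemma 3.5). Our proof keeps only the monotonicity, which is a single
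convex combination, and tests against the open cone $-\Int C$. It consists of
Lemmas \ref{lem:cone} and \ref{lem:der} and the three equivalences in the proof
of Theorem \ref{thm:main}.

We also reprove the other theorems and corollaries of \cite[Section 4]{CS}.
For two points, consider the set of linear scalarizations which rate the first
at least as well as the second. The scalarized Stampacchia inequality concerns
these sets for the initial pieces of the segment $[x_0,x]$, and the Minty
inequality concerns them for the final pieces. Both families are nested. We
need no scalarization formulas for infima, suprema or residuals, no calculus of
recession cones, and no convergence of vector difference quotients. In
particular, the two Minty inequalities for \eqref{VOP} turn out to be equivalent
without the Daniell, compactness or finite-dimensionality hypotheses in
\cite[Lemma 4.8, Proposition 4.13]{CS} and \cite[Proposition 3.19(g)]{CSwreath}.

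The ingredients are known. Monotonicity of set-valued difference quotients is
in \cite[Lemma 3.2]{HS14} and \cite[Proposition 2.29]{CS15}, and a related
elementwise computation is in \cite[Proposition 3.6]{CSwreath}. Testing a
derivative against the open cone is customary for contingent derivatives,
compare \cite{Corley,JR}. Lemma \ref{lem:cone} is a case of the identity
$\Int(A+C)=A+\Int C$, see \cite[Lemma 2.1]{CRS}. One direction of Lemma
\ref{lem:minty} occurs in the proof of \cite[Theorem 4.10]{CS}, and nested
compact sets are used here as in Dini's theorem. Scalarized Minty principles for
nonpolyhedral cones were obtained in \cite{CGR} in finite dimensions, and in
\cite[Corollary 3.4]{CRS} under radial $C$-continuity. The latter paper already
exploits weak$^*$ compactness, through nets and equicontinuity.

Section \ref{sec:setting} fixes the notation, Section \ref{sec:der} describes
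the derivative, and Section \ref{sec:main} proves the characterizations. From
functional analysis we use only the Hahn--Banach separation theorem and the
Alaoglu--Bourbaki theorem. Neither is needed for Theorem \ref{thm:main}.

\section{Setting}\label{sec:setting}

The definitions are those of \cite{CS}. Let $X$ be a real linear space, $Z$ a
locally convex Hausdorff space, and $\mathcal U_Z$ its base of closed convex
balanced $0$-neighbourhoods. Let $C\subsetneq Z$ be a closed convex cone with
$\Int C\neq\emptyset$. The family
\[
\G=\G(Z,C)=\{A\subseteq Z\mid A=\cl\co(A+C)\},
\]
ordered by $\supseteq$, is a complete lattice. Suprema are intersections, and
infima are closed convex hulls of unions. We write $A\oplus B=\cl(A+B)$. The
residual of $A,B\in\G$ is
\[
A\idif B=\{z\in Z\mid B+z\subseteq A\}=\bigcap_{b\in B}(A-b)\in\G,
\]
compare \cite{HS12}. The recession cone of a nonempty $A\in\G$ is
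$0^+A=A\idif A$, and $0^+\emptyset=\emptyset$.

\begin{lemma}\label{lem:cone}
A set $A\in\G$ satisfies $0\in\Int A$ if and only if it meets $-\Int C$.
\end{lemma}

\begin{proof}
Every $0$-neighbourhood meets $-\Int C$. If $z\in A\cap(-\Int C)$, then $z+C$ is
a $0$-neighbourhood contained in $A$.
\end{proof}

Throughout, $f:X\to\G$ is convex, that is,
\[
(1-t)f(x)+tf(y)\subseteq f((1-t)x+ty)\qquad(x,y\in X,\ 0<t<1),
\]
and $x_0$ lies in $\dom f=\{x\mid f(x)\neq\emptyset\}$. Given $x\in X$, we put
$x_t=x_0+t(x-x_0)$. If $f(x_0)=Z$, then by convention $x_0$ satisfies all the
minimality conditions and variational inequalities below, and there is nothing
to prove. We therefore assume $f(x_0)\neq Z$ and omit this alternative from the
definitions.

The point $x_0$ is a \emph{weak minimizer} of $f$ if
\begin{equation}\tag{W-Min}\label{WMin}
\forall x\in X\ \forall U\in\mathcal U_Z:\quad f(x_0)\oplus U\nsubseteq f(x).
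\end{equation}
As $f(x)$ is closed, $f(x_0)\oplus U\subseteq f(x)$ means
$U\subseteq f(x)\idif f(x_0)$. By Lemma \ref{lem:cone}, \eqref{WMin} thus reads
\begin{equation}\label{eq:min}
\forall x\in X:\quad f(x)\idif f(x_0)\ \text{ misses }-\Int C.
\end{equation}

The rest of this section serves only the scalarized and the vector results.
Let $W^*$ be a weak$^*$ compact base of
$C^-=\{z^*\in Z^*\mid z^*\leq0\text{ on }C\}$. By the Alaoglu--Bourbaki theorem
one may take $W^*=\{z^*\in C^-\mid z^*(c)=-1\}$ with $c\in\Int C$. Each
$z^*\in W^*$ is strictly positive on $-\Int C$. For convex $A\subseteq Z$,
separation from this open convex cone gives
\begin{equation}\label{eq:sep}
A\text{ misses }-\Int C\iff\exists z^*\in W^*:\ z^*\leq0\text{ on }A.
\end{equation}

The scalarizations $\vp_{z^*}(x)=\inf\{-z^*(z)\mid z\in f(x)\}$, $z^*\in W^*$,
are convex extended real-valued functions, equal to $+\infty$ exactly outside
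$\dom f$. For extended reals, set $r\idif s=\inf\{\rho\in\R\mid r\leq s+\rho\}$.
Since $f(y)+z\subseteq f(x)$ implies $\vp_{z^*}(x)\leq\vp_{z^*}(y)-z^*(z)$, we
have
\begin{equation}\label{eq:scal}
z\in f(x)\idif f(y)\implies\vp_{z^*}(x)\idif\vp_{z^*}(y)\leq-z^*(z).
\end{equation}

Fix a nonempty set $M^*\subseteq W^*$. For $y\in\dom f$ and $x\in X$, let
\begin{equation}\label{eq:K}
\begin{split}
K(y,x)&=\{z^*\in M^*\mid\vp_{z^*}(y)\leq\vp_{z^*}(x)\neq-\infty\}\\
      &=\{z^*\in M^*\mid\vp_{z^*}(x)\idif\vp_{z^*}(y)\geq0\}.
\end{split}
\end{equation}
The two descriptions agree because $\vp_{z^*}(y)<+\infty$. The scalarized
minimality condition is
\begin{equation}\tag{Sc-W-Min}\label{ScMin}
\forall x\in X:\quad K(x_0,x)\neq\emptyset.
\end{equation}
In \cite{CS}, this condition and the scalarized inequalities below are defined
with $M^*=W^*$. Each holds for $W^*$ as soon as it holds for some $M^*$.

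We call $M^*$ \emph{admissible} if all the sets $K(y,x)$ are weak$^*$ compact.
Every finite $M^*$ is admissible, and this is the case treated in \cite{CS}.

\begin{example}\label{ex:vector}
Let $\psi:S\subseteq X\to Z$. Put $\psi^C(x)=\psi(x)+C$ for $x\in S$ and
$\psi^C(x)=\emptyset$ otherwise. Suppose $\psi$ is $C$-convex, which means that
$f=\psi^C$ is convex, and take $M^*=W^*$. For $x,y\in S$,
\[
K(y,x)=\{z^*\in W^*\mid z^*(\psi(x)-\psi(y))\leq0\},
\]
while $K(y,x)=W^*$ for $x\notin S$. So $W^*$ is admissible, and by
\eqref{eq:sep}
\begin{equation}\label{eq:Kvec}
K(y,x)\neq\emptyset\iff\psi(y)-\psi(x)\notin\Int C\qquad(x,y\in S).
\end{equation}
\end{example}

\section{Dini Directional Derivatives}\label{sec:der}

\begin{definition}
For $x,u\in X$ and $t>0$, let
\[
Q_t(x,u)=\tfrac1t\bigl(f(x+tu)\idif f(x)\bigr)
=\{z\in Z\mid f(x)+tz\subseteq f(x+tu)\}.
\]
The upper and lower Dini derivatives are
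\[
f^\uparrow(x,u)=\cl\co\bigcup_{s>0}\,\bigcap_{0<t\leq s}Q_t(x,u),\qquad
f^\downarrow(x,u)=\bigcap_{s>0}\cl\co\bigcup_{0<t\leq s}Q_t(x,u).
\]
They belong to $\G$. When they agree, their value is denoted by $f'(x,u)$.
\end{definition}

\begin{lemma}\label{lem:der}
If $0<t<s$, then $Q_s(x,u)\subseteq Q_t(x,u)$. The derivative exists, and
$f'(x,u)=\cl\bigcup_{t>0}Q_t(x,u)$.
\end{lemma}

\begin{proof}
For $z\in Q_s(x,u)$ and $a\in f(x)$, convexity gives
\[
a+tz=\bigl(1-\tfrac ts\bigr)a+\tfrac ts(a+sz)\in f(x+tu).
\]
This is the inclusion. Hence $\bigcap_{t\leq s}Q_t=Q_s$ and
$\bigcup_{t\leq s}Q_t=\bigcup_{t>0}Q_t$, and this nested union is convex.
\end{proof}

Extended real-valued convex functions are the case $Z=\R$, $C=\R_+$, with $r$
identified with $\{\rho\in\R\mid r\leq\rho\}$. Thus
\begin{equation}\label{eq:scder}
\vp'_{z^*}(x,u)=\inf_{t>0}\tfrac1t\bigl(\vp_{z^*}(x+tu)\idif\vp_{z^*}(x)\bigr),
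\end{equation}
and the quotient is nondecreasing in $t$.

\section{Main Results}\label{sec:main}

We treat the Stampacchia inequality first, then the Minty inequality, and
finally \eqref{VOP}.

\begin{definition}
The \emph{weak Stampacchia variational inequality} for $x_0$ and its scalarized
form are
\begin{gather}
\forall x\in X:\quad 0\notin\Int f'(x_0,x-x_0),\tag{W-SVI}\label{SVI}\\
\forall x\in X\ \exists z^*\in M^*:\quad\vp'_{z^*}(x_0,x-x_0)\geq0.
\tag{Sc-W-SVI}\label{ScSVI}
\end{gather}
\end{definition}

\begin{theorem}[{\cite[Theorem 4.4]{CS}}]\label{thm:main}
For every convex $f:X\to\G$ and every $x_0\in\dom f$, the conditions
\eqref{WMin} and \eqref{SVI} are equivalent.
\end{theorem}

\begin{proof}
For each $u\in X$,
\begin{align*}
0\in\Int f'(x_0,u)
&\iff\cl\textstyle\bigcup_{t>0}Q_t(x_0,u)\text{ meets }-\Int C\\
&\iff\exists t>0:\ Q_t(x_0,u)\text{ meets }-\Int C\\
&\iff\exists t>0:\ f(x_0+tu)\idif f(x_0)\text{ meets }-\Int C.
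\end{align*}
The first step is Lemmas \ref{lem:cone} and \ref{lem:der}. The second holds
because $-\Int C$ is open, and the third because it is a cone. The points
$x_0+tu$ exhaust $X$, so \eqref{SVI} fails exactly when \eqref{eq:min} does.
\end{proof}

Together with Theorem \ref{thm:main}, the next result contains
\cite[Lemma 4.3, Theorems 4.5 and 4.6]{CS}. Its last part uses the strong
regularity assumption of that paper at $x_0$:
\begin{equation}\tag{SR}\label{SR}
\forall u\in X\ \forall z^*\in W^*:\quad
\vp'_{z^*}(x_0,u)=\inf\{-z^*(z)\mid z\in f'(x_0,u)\}.
\end{equation}

\begin{theorem}\label{thm:sc}
Let $f:X\to\G$ be convex and $x_0\in\dom f$.
\begin{enumerate}[(a)]
\item \eqref{ScSVI} implies \eqref{ScMin}. The converse holds if $M^*$ is
admissible.
\item \eqref{ScMin} implies \eqref{WMin}.
\item Under \eqref{SR}, \eqref{WMin} implies \eqref{ScSVI} with $M^*=W^*$.
\end{enumerate}
\end{theorem}

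\begin{proof}
(a) By \eqref{eq:K} and the monotonicity of the quotient in \eqref{eq:scder},
the sets $K(x_0,x_t)$ shrink as $t\downarrow0$, and
\[
\{z^*\in M^*\mid\vp'_{z^*}(x_0,x-x_0)\geq0\}
=\bigcap_{t>0}K(x_0,x_t)\subseteq K(x_0,x).
\]
This gives the implication. The converse follows since nested nonempty compact
sets have a common point.

(b) If $f(x)\idif f(x_0)$ contains some $z\in-\Int C$, then $-z^*(z)<0$ for all
$z^*\in W^*$. So $K(x_0,x)=\emptyset$ by \eqref{eq:scal} and \eqref{eq:K}.

(c) By Theorem \ref{thm:main} and Lemma \ref{lem:cone}, $f'(x_0,x-x_0)$ misses
$-\Int C$. By \eqref{eq:sep}, some $z^*\in W^*$ is nonpositive on this set, and
\eqref{SR} gives $\vp'_{z^*}(x_0,x-x_0)\geq0$.
\end{proof}

For the Minty inequality, the final pieces $[x_t,x]$ of the segment replace the
initial pieces $[x_0,x_t]$.

\begin{definition}
The \emph{weak Minty variational inequality} for $x_0$ and its scalarized form
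are
\begin{gather}
\forall x\in X:\quad f'(x,x_0-x)\nsubseteq\Int0^+f(x),\tag{W-MVI}\label{MVI}\\
\forall x\in X\ \exists z^*\in M^*:\quad
\vp_{z^*}(x)\neq-\infty,\ \ \vp'_{z^*}(x,x_0-x)\leq0.
\tag{Sc-W-MVI}\label{ScMVI}
\end{gather}
\end{definition}

Points $x\notin\dom f$ impose no condition here or in \eqref{ScMin}. Indeed,
they satisfy $f'(x,\cdot)=Z$, $0^+f(x)=\emptyset$, $\vp_{z^*}(x)=+\infty$ and
$\vp'_{z^*}(x,\cdot)=-\infty$.

\begin{lemma}\label{lem:minty}
\eqref{ScMVI} holds if and only if $K(x_t,x)\neq\emptyset$ for all
$x\in\dom f$ and all $t\in(0,1)$.
\end{lemma}

\begin{proof}
Let $x\in\dom f$ and $t\in(0,1)$. As $x_t=x+(1-t)(x_0-x)$, formula
\eqref{eq:scder} shows that every $z^*\in K(x_t,x)$ satisfies \eqref{ScMVI} at
$x$.

Conversely, let $z^*$ satisfy \eqref{ScMVI} at the point $x_t$. The convex
function $g(s)=\vp_{z^*}(x_s)$ is less than $+\infty$ on $[0,1]$ and finite at
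the interior point $t$, hence finite on $[0,1]$. Its left derivative satisfies
$-t\,g'_-(t)=\vp'_{z^*}(x_t,x_0-x_t)\leq0$. Therefore
$g(1)-g(t)\geq(1-t)g'_-(t)\geq0$, that is, $z^*\in K(x_t,x)$.
\end{proof}

As in \cite{CS}, sufficiency of the Minty inequality requires lower
semicontinuity along segments:
\begin{equation}\tag{LSC}\label{LSC}
\forall x\in X\ \forall z^*\in M^*:\quad
\vp_{z^*}(x_0)\leq\liminf_{t\downarrow0}\vp_{z^*}(x_t).
\end{equation}
The next theorem contains \cite[Theorems 4.9 and 4.10]{CS}. With Theorem
\ref{thm:sc}(b), it also gives \cite[Corollary 4.11(a)]{CS}, whose regularity
assumption includes \eqref{ScMVI} for a finite $M^*$.

\begin{theorem}\label{thm:minty}
Let $f:X\to\G$ be convex and $x_0\in\dom f$. Then \eqref{ScMin} implies
\eqref{ScMVI}. The converse holds if $M^*$ is admissible and \eqref{LSC} is
satisfied.
\end{theorem}

\begin{proof}
Let $x\in\dom f$. The sublevel sets of each $\vp_{z^*}$ are convex. Hence the
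sets $K(x_t,x)$, $0<t<1$, shrink as $t\downarrow0$, and
\[
K(x_0,x)\subseteq\bigcap_{0<t<1}K(x_t,x).
\]
By Lemma \ref{lem:minty}, this gives the implication. Under \eqref{LSC} the
inclusion is an equality. The converse then follows from Lemma
\ref{lem:minty}, since nested nonempty compact sets have a common point.
\end{proof}

The first assertion of \cite[Lemma 4.8]{CS} is that \eqref{MVI} implies
\eqref{ScMVI} for every convex $f$. We prove this only for $f=\psi^C$, because
it fails in general. Nothing above depends on it.

\begin{example}
Let $X=\R$, $Z=\R^2$, $C=\R^2_+$, $x_0=0$ and
$f(x)=\{(a,b)\mid a+x\geq e^{-b}\}$. Then $f$ is convex, $f(x)=f(0)-(x,0)$ and
$0^+f(x)=C$. Hence $f'(x,-x)=(x,0)+C\nsubseteq\Int C$, and \eqref{MVI} holds.
Now let $z^*=-(p,q)\in W^*$. If $p=0$, then $\vp_{z^*}\equiv-\infty$. If $p>0$,
then $\vp_{z^*}(x)=\vp_{z^*}(0)-px$ is finite and $\vp'_{z^*}(1,-1)=p>0$. So
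\eqref{ScMVI} fails at $x=1$.
\end{example}

We conclude with the application to vector optimization.

\begin{corollary}\label{cor:vector}
Let $\psi:S\subseteq X\to Z$ be $C$-convex, $x_0\in S$, $f=\psi^C$ and
$M^*=W^*$.
\begin{enumerate}[(a)]
\item Each of \eqref{WMin}, \eqref{ScMin}, \eqref{SVI} and \eqref{ScSVI} is
equivalent to weak efficiency of $x_0$ for \eqref{VOP}.
\item \eqref{MVI} and \eqref{ScMVI} are equivalent.
\item If $x_0$ is weakly efficient, it solves both Minty inequalities. Under
\eqref{LSC} the converse holds.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The set $f(x)\idif f(x_0)$ equals $\psi(x)-\psi(x_0)+C$ for $x\in S$ and is
empty otherwise. So \eqref{eq:min} is weak efficiency, and by \eqref{eq:Kvec} so
is \eqref{ScMin}. Since $W^*$ is admissible (Example \ref{ex:vector}), Theorems
\ref{thm:main} and \ref{thm:sc}(a) give the rest.

(b) Let $x\in S$, so that $0^+f(x)=C$. Under \eqref{MVI}, choose
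$z\in f'(x,x_0-x)\setminus\Int C$. By \eqref{eq:sep} with $A=\{-z\}$, some
$z^*\in W^*$ has $z^*(z)\geq0$. By \eqref{eq:scal} and \eqref{eq:scder}, we have
$-z^*\geq\vp'_{z^*}(x,x_0-x)$ on each $Q_t(x,x_0-x)$, hence on the closure of
their union. Thus $\vp'_{z^*}(x,x_0-x)\leq-z^*(z)\leq0$, and $\vp_{z^*}(x)$ is
finite.

Under \eqref{ScMVI}, Lemma \ref{lem:minty} and \eqref{eq:Kvec} show that
$2(\psi(x_{1/2})-\psi(x))\notin\Int C$. This vector lies in
$Q_{1/2}(x,x_0-x)\subseteq f'(x,x_0-x)$, which proves \eqref{MVI}.

(c) Combine (a), (b) and Theorem \ref{thm:minty}.
\end{proof}

Corollary \ref{cor:vector} contains
\cite[Corollary 4.11(b), Proposition 4.13, Corollaries 4.14 and 4.15]{CS}, for
every cone $C$ allowed in Section \ref{sec:setting}. Polyhedrality is not needed
because compactness of $W^*$ does the work of finiteness. The Daniell property
is not needed because the single quotient at $t=\frac12$ already witnesses
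\eqref{MVI}.

\end{document}
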